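# Oscillations of the Gradient-Projection Algorithm and the Constraint Sets on Which It Converges Strongly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-projection algorithm (GPA) for minimizing a convex function with $L$-Lipschitz gradient over a closed convex subset $C$ of a Hilbert space need not converge strongly. We count the $\varepsilon$-jumps of its iterates and relate their number to the geometry of $C$. The minimum is assumed to be attained, and the step sizes have a divergent sum and are at most $\theta/L$ for a fixed $\theta<2$. We prove that the increments of every run are almost orthogonal. Consequently, a linear functional of norm one makes $O(R^2/\varepsilon^2)$ jumps along the run in any dimension, where $R$ is the initial distance to the solution set. In $\mathbf R^d$ the iterates themselves make $O(dR^2/\varepsilon^2)$ jumps. On the unit ball this is optimal up to a factor $O(\log^3(1/\varepsilon))$, provided that $\varepsilon\le 1/30$ and $d$ exceeds a constant multiple of $\log^3(1/\varepsilon)$. If $C$ is centrally symmetric with finite diameter $D$, the worst-case number of jumps is governed by the largest number of mutually orthogonal chords of $C$ of length comparable to $\varepsilon$, up to a factor $O(D^2/\varepsilon^2)$. Finally, for an arbitrary closed convex set $C$, the GPA converges strongly for all such objectives and all starting points if and only if $C$ is locally compact.

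## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point projection onto $C$. A function $f:H\to\mathbf R$ is called *$L$-smooth* if it is differentiable and
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\quad \forall x,y\in H. \tag{1.1}$$
For a convex $L$-smooth $f$, we study the problem
$$\text{minimize }\{f(x):x\in C\}, \tag{1.2}$$
with solution set $\Omega$, and the gradient-projection algorithm
$$x_0\in C,\qquad x_{n+1}=P_C(x_n-\lambda_n\nabla f(x_n)),\quad \forall n\ge0. \tag{1.3}$$
Its basic convergence theorem is the following.

**Theorem 1.1** (see [1, Theorem 3.2]). *If $\Omega\ne\emptyset$ and $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

Xu [1] used Hundal's example [2] to show that the convergence need not be strong. Earlier examples for gradient flows and proximal iterations are due to Baillon [3] and Güler [4]. Recently, Bauschke and Tung simplified Hundal's construction and extended it to Cesàro means and FISTA [5, 6].

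This failure motivates the hybrid algorithms of Xu [1] and of Ceng and Wen [7], which add a contraction to (1.3). Ceng and Wen start from the observation that (1.3) is known to converge strongly in general only in finite dimension, and they work on a bounded constraint set. Two questions arise. On which constraint sets is a modification really needed? And how does the behavior of (1.3) deteriorate as the constraint set becomes less compact, for example when a discretization is refined?

The second question cannot be answered by a convergence rate, since convergence can be arbitrarily slow even on an interval. We count jumps instead, as is done for ergodic averages [8]. A family of *increments* of a sequence $\{u_n\}$ is a family
$$s_i=u_{n_i}-u_{m_i}\quad(1\le i\le N),\qquad m_1<n_1\le m_2<n_2\le\cdots\le m_N<n_N. \tag{1.4}$$
Let $J_\varepsilon(\{u_n\})$ be the supremum of those $N$ for which there are $N$ increments of norm at least $\varepsilon$. A sequence in a Hilbert space converges strongly exactly when $J_\varepsilon$ is finite for every $\varepsilon>0$.

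The bounds on $J_\varepsilon$ known to us come from the theory of self-contracted curves [9–11].

**Theorem 1.2** (see [9, 11, 12]). *Let $H=\mathbf R^d$, $\Omega\neq\emptyset$ and $\lambda_n=\lambda\in(0,1/L]$. Then $\sum_n\|x_{n+1}-x_n\|\le c_d\operatorname{dist}(x_0,\Omega)$, where $c_d$ depends only on $d$.*

The published constants are of order $2^{O(d\log d)}$; see Gupta, Balakrishnan and Ramdas [13]. We also recall an informal announcement, by Bubeck, of joint work giving exponential upper and lower bounds for this length. In another direction, Kohlenbach, Leuştean and Nicolae [14] obtained rates of metastability for Fejér monotone sequences in terms of covering numbers. All these estimates are at least exponential in $d$, and none applies to a ball of infinite dimension.

In this paper we show that the relevant invariant is
$$\nu(C,r)=\sup\{k:\ C-C\text{ contains }k\text{ mutually orthogonal vectors of norm }r\}, \tag{1.5}$$
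the largest number of orthogonal chords of length $r$. Fix $\theta\in[1,2)$ and step sizes satisfying
$$0<\lambda_n\le\theta,\qquad \sum_{n=0}^\infty\lambda_n=\infty. \tag{1.6}$$
For bounded $C$, let $\mathcal J(C,\varepsilon)$ be the supremum of $J_\varepsilon(\{x_n\})$ over all convex $1$-smooth $f$ and all $x_0\in C$. Taking $L=1$ is only a normalization. We prove that, if $C$ is centrally symmetric and has diameter $D$, then
$$\nu(C,3\varepsilon)-1\ \le\ \mathcal J(C,\varepsilon)\ \le\ \frac{80}{2-\theta}\,\frac{D^2}{\varepsilon^2}\,\nu(C,\varepsilon/2). \tag{1.7}$$
The upper bound does not require symmetry. Our results advance the earlier ones in the following ways.

(i) Theorem 1.1 becomes quantitative, with no dependence on the dimension. If $\lambda_nL\le\theta$ and $\|w\|=1$, then $\{\langle x_n,w\rangle\}$ makes at most $8R^2/((2-\theta)\varepsilon^2)$ jumps, where $R=\operatorname{dist}(x_0,\Omega)$. The order $\varepsilon^{-2}$ is optimal (Theorem 3.1 and Corollary 3.5).

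(ii) In $\mathbf R^d$, the factor $2^{O(d\log d)}R/\varepsilon$ supplied by Theorem 1.2 is replaced by $O(dR^2/\varepsilon^2)$. This is better unless $\varepsilon/R$ is exponentially small in $d$. It is optimal up to a logarithmic factor in the range stated in Theorem 3.4.

(iii) The counterexamples in [1, 2, 5] use specially built sets. We show that, under (1.6), strong convergence fails for some objective on *every* closed convex set that is not locally compact, and on no other (Theorem 4.1).

The upper bounds also hold for the proximal gradient and proximal point algorithms. We do not determine where $\mathcal J(C,\varepsilon)$ lies between the two sides of (1.7) for every symmetric set, and we do not assert the lower bound in (1.7) without symmetry.

## 2. Preliminaries

We use the Baillon–Haddad theorem [15]: if $f$ is convex and $L$-smooth with $L>0$, then
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2,\quad\forall x,y\in H. \tag{2.1}$$

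The upper bounds will be proved for a more general iteration. Let $\varphi:C\to\mathbf R$ be convex and lower semicontinuous, put $\Phi=f+\varphi$, and let
$$x_0\in C,\qquad x_{n+1}=\operatorname*{argmin}_{x\in C}\Big\{\varphi(x)+\langle\nabla f(x_n),x\rangle+\frac{\|x-x_n\|^2}{2\lambda_n}\Big\}. \tag{2.2}$$
The choice $\varphi=0$ gives (1.3), and the choice $f=0$, $L=0$ gives the proximal point algorithm. In connection with (2.2), $\Omega$ denotes the set of minimizers of $\Phi$ on $C$. The first lemma collects standard estimates.

**Lemma 2.1.** *Let $f$ be convex and $L$-smooth, let $\Omega\ne\emptyset$, and suppose that $\lambda_n>0$ and $\lambda_nL\le\theta$, where $\theta\in[1,2)$. Put $R=\operatorname{dist}(x_0,\Omega)$. The sequence (2.2) has the following properties.*

*(i) For every $z\in C$,*
$$\|x_{n+1}-z\|^2+2\lambda_n(\Phi(x_{n+1})-\Phi(z))\le\|x_n-z\|^2+(\theta-1)\|x_{n+1}-x_n\|^2. \tag{2.3}$$

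*(ii) The sequences $\{\Phi(x_n)\}$ and $\{\|x_n-p\|\}$, $p\in\Omega$, are nonincreasing. Moreover, $\|x_n-x_m\|\le2R$ for all $n,m$, and*
$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|^2\le\frac{2R^2}{2-\theta}. \tag{2.4}$$

*(iii) If $\sum\lambda_n=\infty$, then $\Phi(x_n)\to\min_C\Phi$.*

*Proof.* Write $\Delta_n=\|x_{n+1}-x_n\|$. The optimality condition for (2.2) gives, for $z\in C$,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\Delta_n^2+2\lambda_n\big[\langle\nabla f(x_n),z-x_{n+1}\rangle+\varphi(z)-\varphi(x_{n+1})\big]. \tag{2.5}$$
By convexity and $L$-smoothness, the bracket is at most $\Phi(z)-\Phi(x_{n+1})+L\Delta_n^2/2$. This proves (i). Taking $z=x_n$ in (2.3) shows that $\Phi(x_{n+1})\le\Phi(x_n)$.

Now take $z=p\in\Omega$ and put $g=\nabla f(x_n)-\nabla f(p)$. Optimality of $p$ gives $\varphi(p)-\varphi(x_{n+1})\le\langle\nabla f(p),x_{n+1}-p\rangle$. By (2.1), the bracket in (2.5) is therefore at most
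$$\langle g,p-x_{n+1}\rangle\le-\|g\|^2/L+\|g\|\Delta_n\le L\Delta_n^2/4.$$
If $L=0$, then $g=0$ and the final bound still holds. Thus
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\theta/2)\Delta_n^2.$$
Choosing $p=P_\Omega x_0$ completes the proof of (ii). Finally, summing (2.3) with $z=p$ gives $\sum\lambda_n(\Phi(x_{n+1})-\Phi(p))<\infty$, and (iii) follows by monotonicity. $\square$

The next lemma combines a familiar partition argument from graph theory with symmetric orthogonalization.

**Lemma 2.2.** *Let $v_1,\dots,v_N$ be unit vectors with $\sum_{i\ne j}|\langle v_i,v_j\rangle|\le\kappa N$, where $\kappa\ge1$. Then $\operatorname{conv}\{\pm v_1,\dots,\pm v_N\}$ contains at least $N/(10\kappa)$ mutually orthogonal vectors of norm $1/\sqrt2$.*

*Proof.* At least $N/2$ indices $i$ satisfy $\sum_{j\ne i}|\langle v_i,v_j\rangle|\le2\kappa$. Divide these indices into $q=\lceil4\kappa\rceil\le5\kappa$ classes, possibly empty, so as to minimize the sum of $|\langle v_i,v_j\rangle|$ over pairs of distinct indices in the same class. Moving one index to another class cannot reduce this sum. Hence every class $\sigma$ satisfies
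$$\sum_{j\in\sigma,\ j\ne i}|\langle v_i,v_j\rangle|\le\frac{2\kappa}{q}\le\frac12,\quad\forall i\in\sigma. \tag{2.6}$$

Choose a class with $|\sigma|\ge N/(10\kappa)$, and write its Gram matrix as $I+E$. The symmetric matrix $E$ has norm at most $1/2$ on $\ell^1$, and hence also on $\ell^2$. The matrix
$$W=(I+E)^{-1/2}=\sum_{k\ge0}\binom{-1/2}{k}E^k$$
therefore has norm at most $(1-1/2)^{-1/2}=\sqrt2$ on $\ell^1$. The vectors $u_j=\sum_{i\in\sigma}W_{ij}v_i$, $j\in\sigma$, are orthonormal because $W(I+E)W=I$. Since $\sum_i|W_{ij}|\le\sqrt2$, each $u_j/\sqrt2$ belongs to the required convex hull. $\square$

Following [10], a curve $\gamma$ is *self-contracted* if
$$\|\gamma(t')-\gamma(s)\|\le\|\gamma(t)-\gamma(s)\|\quad\text{whenever }t\le t'\le s. \tag{2.7}$$
For a curve on a sphere centered at $0$, this means that $t\mapsto\langle\gamma(t),\gamma(s)\rangle$ is nondecreasing for $t\le s$.

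Given a finite or infinite orthonormal sequence $e_0,e_1,\dots$, we use the curve of quarter circles that underlies Hundal's example [2]:
$$\eta(j+u)=\cos\frac{\pi u}2\,e_j+\sin\frac{\pi u}2\,e_{j+1},\qquad0\le u\le1. \tag{2.8}$$

**Lemma 2.3.** *For $t\le s$, the quantity $\langle\eta(t),\eta(s)\rangle$ lies in $[0,1]$, is nondecreasing in $t$, and vanishes if $s-t\ge2$. In particular, $\eta$ is self-contracted. If $\bar x\in C$ and $\bar x+re_j\in C$ for all $j$, then the curve $\bar x+(r/\sqrt2)\eta$ lies in $C$.*

*Proof.* Write $s=j+v$ with $0\le v\le1$. The inner product is $0$ for $t\le j-1$. It equals $\sin(\pi u/2)\cos(\pi v/2)$ for $t=j-1+u$ with $0\le u\le1$, and $\cos(\pi(v-u)/2)$ for $t=j+u$ with $0\le u\le v$. This proves the first assertions. The last one follows from $\cos a+\sin a\le\sqrt2$. $\square$

A closed convex set is locally compact exactly when all its closed bounded subsets are compact. Indeed, a homothety centered in $C$ maps any bounded part of $C$ into a prescribed neighborhood of the center in $C$.

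**Lemma 2.4.** *If $C$ is not locally compact, there are $\bar x\in C$, $r>0$ and an infinite orthonormal sequence $\{e_j\}$ such that $\bar x+re_j\in C$ for all $j$.*

*Proof.* There is a bounded sequence in $C$ without a strongly convergent subsequence. After passing to a subsequence and translating, we may assume that $0\in C$, that the sequence tends weakly to $0$, and that its norms are at least $4r$ for some $r>0$.

Its projections onto any finite-dimensional subspace tend to $0$. We can therefore select terms $v_1,v_2,\dots$ successively so that their Gram–Schmidt vectors satisfy
$$u_m=v_m-\sum_{j<m}c_{mj}v_j,\qquad|c_{mj}|\le2^{-j-1},\qquad\|u_m\|\ge2r.$$
Put $\bar x=\sum_{j\ge1}2^{-j-2}v_j\in C$. The expansion of $\bar x+u_m/2$ in the vectors $v_j$ has nonnegative coefficients, with sum at most $\frac14+\frac12+\frac14=1$. Since $0\in C$, it follows that $\bar x+u_m/2\in C$. Convexity gives $\bar x+ru_m/\|u_m\|\in C$. $\square$

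## 3. Oscillation Theorems

We begin with the inequality on which all the upper bounds rest. The Hilbert–Schmidt norm is denoted by $\|\cdot\|_{HS}$.

**Theorem 3.1.** *Under the hypotheses of Lemma 2.1, put*
$$\Lambda=\frac{8R^2}{2-\theta}.$$
*Every family $s_1,\dots,s_N$ of increments of the sequence (2.2) satisfies*
$$\sum_{i,j=1}^N|\langle s_i,s_j\rangle|\le\Lambda N. \tag{3.1}$$
*Moreover, for every $\varepsilon>0$ and every Hilbert–Schmidt operator $B$ from $H$ to a Hilbert space,*
$$J_\varepsilon(\{Bx_n\})\le\frac{\Lambda\|B\|_{HS}^2}{\varepsilon^2}, \tag{3.2}$$
$$J_\varepsilon(\{x_n\})\le\frac{10\Lambda}{\varepsilon^2}\,\nu(C,\varepsilon/2). \tag{3.3}$$

*Proof.* The argument has four steps.

*Step 1. The squared distance to a later iterate has bounded variation.* Fix $m$, and put $q_n^m=\|x_n-x_m\|^2$. If $n<m$, then $\Phi(x_{n+1})\ge\Phi(x_m)$. Thus (2.3), with $z=x_m$, gives
$$q_{n+1}^m-q_n^m\le(\theta-1)\|x_{n+1}-x_n\|^2.$$
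Using $q_m^m=0$, $q_0^m\le4R^2$ and (2.4), we obtain
$$\sum_{n<m}|q_{n+1}^m-q_n^m|=q_0^m+2\sum_{n<m}(q_{n+1}^m-q_n^m)_+\le4R^2+\frac{4(\theta-1)R^2}{2-\theta}=\frac\Lambda2. \tag{3.4}$$

*Step 2. Proof of (3.1).* Write $s_i=x_{n_i}-x_{m_i}$ as in (1.4), and fix $j$. Expanding the squares gives
$$2\langle s_i,s_j\rangle=\big(q_{n_i}^{m_j}-q_{m_i}^{m_j}\big)-\big(q_{n_i}^{n_j}-q_{m_i}^{n_j}\big),\qquad\|s_j\|^2=q_{m_j}^{n_j}-q_{n_j}^{n_j}. \tag{3.5}$$
The intervals $[m_i,n_i]$ have disjoint interiors. Those with $i<j$ lie in $[0,m_j]$, and those with $i\le j$ lie in $[0,n_j]$. Applying (3.4) with $m=m_j$ and with $m=n_j$ yields
$$\|s_j\|^2+2\sum_{i<j}|\langle s_i,s_j\rangle|\le\Lambda.$$
Summation over $j$ proves (3.1).

*Step 3. Proof of (3.2).* Choose vectors $u_i$ of norm at most one with $\langle Bs_i,u_i\rangle=\|Bs_i\|$. Define $Ux=\sum_i\langle x,s_i\rangle u_i$. By (3.1),
$$\|U\|_{HS}^2=\sum_{i,j}\langle u_i,u_j\rangle\langle s_i,s_j\rangle\le\Lambda N.$$
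Consequently,
$$\sum_{i=1}^N\|Bs_i\|=\langle B,U\rangle_{HS}\le\|B\|_{HS}\sqrt{\Lambda N}. \tag{3.6}$$
If every term on the left is at least $\varepsilon$, then $N\le\Lambda\|B\|_{HS}^2/\varepsilon^2$.

*Step 4. Proof of (3.3).* Suppose that $N\ge1$ and $\|s_i\|\ge\varepsilon$ for all $i$. Then $\varepsilon\le2R$, so $\kappa=\Lambda/\varepsilon^2\ge1$. By (3.1), the unit vectors $v_i=s_i/\|s_i\|$ satisfy the hypothesis of Lemma 2.2. The set $C-C$ is convex and symmetric, and it contains every $\varepsilon v_i$. It therefore contains at least $N/(10\kappa)$ orthogonal vectors of norm $\varepsilon/\sqrt2$, and hence as many of norm $\varepsilon/2$. $\square$

For the lower bounds, we show that the GPA can be made to follow a self-contracted curve. Step 1 below is a discrete error estimate for Moreau's sweeping process [16]. Step 2 uses rapidly decreasing weights to separate time scales, as is customary in counterexamples of this kind. A related realization theorem for gradient flows in finite dimension is due to Durand-Cartagena and Lemenant [17].

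**Lemma 3.2.** *Let $\gamma$ be a bounded, locally Lipschitz, self-contracted curve in $C$, defined on $[0,T]$ or $[0,\infty)$. Let $0=\tau_0<\tau_1<\cdots$ be parameter values, either finite in number or tending to infinity, and let $\delta>0$. There is a convex $1$-smooth function $f$, attaining its minimum on $C$, with the following property. For every sequence $\{\lambda_n\}\subset(0,2]$ with divergent sum, the iterates (1.3) starting at $\gamma(0)$ satisfy*
$$\|x_{n_k}-\gamma(\tau_k)\|\le\delta\quad\text{for all }k, \tag{3.7}$$
*for some indices $n_0<n_1<\cdots$.*

*Proof.* Refine $\{\tau_k\}$, inserting finitely many values between consecutive terms, so that the corresponding points $y_0,y_1,\dots$ of the curve satisfy
$$\sum_j\|y_{j+1}-y_j\|^2\le\delta^2/4.$$
This is possible because $\gamma$ is locally Lipschitz. If the sequence is finite, repeat its last point indefinitely. Define
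$$K_j=\overline{\operatorname{conv}}\{y_i:i\ge j\}\subset C,\qquad p_0=y_0,\qquad p_j=P_{K_j}p_{j-1}.$$

*Step 1. For every $j$, $\|p_j-y_j\|\le\delta/2$.* For $i\ge j+1$, self-contractedness gives $\|y_{j+1}-y_i\|\le\|y_j-y_i\|$. Hence $\langle y_i-y_j,y_{j+1}-y_j\rangle\ge0$, and this also holds for $i=j$. Since $p_j\in K_j$, we get $\langle p_j-y_j,y_{j+1}-y_j\rangle\ge0$. As $y_{j+1}\in K_{j+1}$,
$$\|p_{j+1}-y_{j+1}\|^2\le\|p_j-y_{j+1}\|^2\le\|p_j-y_j\|^2+\|y_{j+1}-y_j\|^2.$$
The assertion follows by summation.

*Step 2. The iterates pass within $\delta/2$ of each $p_j$, in order.* Put $D_0=\operatorname{diam}K_0$. Choose numbers $t_j>0$, and then sufficiently rapidly decreasing weights $w_j>0$, so that $\sum_{j\ge1}w_j\le1/2$ and
$$D_0e^{-t_j}\le2^{-j-2}\delta,\qquad D_0(t_j+1)\sum_{i>j}w_i\le2^{-j-2}\delta\,w_j,\quad\forall j\ge1. \tag{3.8}$$
Let
$$f(x)=\frac12\sum_{j\ge1}w_j\operatorname{dist}(x,K_j)^2,\qquad\text{so that}\qquad\nabla f=\sum_{j\ge1}w_j(I-P_{K_j}).$$
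This function is convex and $1$-smooth. It vanishes on $\bigcap_jK_j$, which is nonempty by weak compactness. The map $T_n=I-\lambda_n\nabla f$ is a convex combination of $I$ and the projections $P_{K_j}$. It is therefore nonexpansive and maps $K_0$ into itself, so $x_{n+1}=T_nx_n$.

Set $k_0=0$. Given $k_{j-1}$, let $k_j$ be the first index such that $w_j\sum_{k_{j-1}\le n<k_j}\lambda_n\ge t_j$. This quantity is then at most $t_j+1$. For $k_{j-1}\le n<k_j$, consider the comparison sequence
$$z_{k_{j-1}}=p_{j-1},\qquad z_{n+1}=z_n-\lambda_nw_j(z_n-p_j).$$
It stays on the segment $[p_{j-1},p_j]\subset K_{j-1}$. On that segment, $P_{K_j}$ takes the value $p_j$, and $P_{K_i}$ is the identity for $i<j$. Hence
$$\|T_nz_n-z_{n+1}\|\le\lambda_nD_0\sum_{i>j}w_i,\qquad\|z_{k_j}-p_j\|\le D_0e^{-t_j}.$$
Nonexpansiveness of $T_n$ and (3.8) now give
$$\|x_{k_j}-p_j\|\le\|x_{k_{j-1}}-p_{j-1}\|+2^{-j-1}\delta.$$
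Thus $\|x_{k_j}-p_j\|\le\delta/2$ for all $j$. Together with Step 1, this proves (3.7). $\square$

We can now prove the two-sided estimate (1.7), with a slightly stronger lower bound.

**Theorem 3.3.** *Let $C$ be a nonempty bounded closed convex set of diameter $D$, and let the step sizes satisfy (1.6). For every $\varepsilon>0$,*
$$\mathcal J(C,\varepsilon)\le\frac{80D^2}{(2-\theta)\varepsilon^2}\,\nu(C,\varepsilon/2). \tag{3.9}$$
*If $C$ is centrally symmetric, then also*
$$\mathcal J(C,\varepsilon)\ge\big(\nu(C,r)-1\big)\Big\lfloor\frac r{3\varepsilon}\Big\rfloor,\quad\forall r\ge3\varepsilon. \tag{3.10}$$

*Proof.* Since $C$ is weakly compact, $\Omega\ne\emptyset$, and clearly $R\le D$. Thus (3.9) follows from (3.3).

Let $C$ be symmetric about $\bar x$, so that $C-C=2(C-\bar x)$. For any integer $k$ with $2\le k\le\nu(C,r)$, there are orthonormal vectors $e_0,\dots,e_{k-1}$ with $\bar x+(r/2)e_j\in C$. By Lemma 2.3,
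$$\gamma(t)=\bar x+\frac r{2\sqrt2}\,\eta(t),\qquad0\le t\le k-1,$$
is a self-contracted curve in $C$. Divide each of its $k-1$ quarter circles into $q=\lfloor r/(3\varepsilon)\rfloor$ equal arcs. By concavity of the sine, each arc has chord length
$$\frac r{\sqrt2}\sin\frac\pi{4q}\ge\frac r{2q}\ge\frac{3\varepsilon}2.$$
Lemma 3.2 with $\delta=\varepsilon/4$ produces a run with at least $(k-1)q$ jumps of size at least $\varepsilon$. $\square$

The next theorem shows that the factor $\varepsilon^{-2}$ in (3.9) is needed, up to logarithms, even in finite dimension. The construction combines the curve (2.8) with a randomly sampled screw line, in the sense of von Neumann and Schoenberg [18].

**Theorem 3.4.** *Let $\mathbb B^d$ be the closed unit ball of $\mathbf R^d$, and let the step sizes satisfy (1.6). There are absolute constants $c,K>0$ such that, for $0<\varepsilon\le1/30$ and $d\ge K\log^3(1/\varepsilon)$,*
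$$\frac{c\,d}{\varepsilon^2\log^3(1/\varepsilon)}\le\mathcal J(\mathbb B^d,\varepsilon)\le\frac{32\,d}{(2-\theta)\varepsilon^2}. \tag{3.11}$$
*The upper bound holds for all $d$ and all $\varepsilon>0$.*

*Proof.* The upper bound is (3.2) with $B=I$ and $R\le2$. For the lower bound, put
$$M=\frac1{80\varepsilon^2}\ge8,\qquad\ell=\log M,\qquad m=\lceil200\ell^3\rceil.$$

*Step 1. There are $\omega_1,\dots,\omega_m\in[1,M]$ such that*
$$A:=\frac\ell m\sum_{i=1}^m\frac1{\omega_i}\le2,\qquad S(\tau):=\frac\ell m\sum_{i=1}^m\sin(\omega_i\tau)\ge\frac1{10}\quad\text{for }\frac1M\le\tau\le\frac12. \tag{3.12}$$

Choose the $\omega_i$ independently, with density $1/(\ell\omega)$ on $[1,M]$. Then $\mathbb EA\le1$, so $A\le2$ with probability at least $1/2$.

Write $\operatorname{Si}(x)=\int_0^xu^{-1}\sin u\,du$. This function is increasing on $[1,\pi]$ and satisfies $\operatorname{Si}(1)\ge17/18$. For $x\ge\pi$, integration by parts gives $\operatorname{Si}(x)\ge\pi/2-2/x>0.9$. Therefore
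$$\mathbb ES(\tau)=\operatorname{Si}(M\tau)-\operatorname{Si}(\tau)\ge0.9-\tau\ge\frac25,\qquad\frac1M\le\tau\le\frac12.$$
The variables $\ell\sin(\omega_i\tau)$ lie in $[-\ell,\ell]$. Hoeffding's inequality [19] thus gives, for each such $\tau$,
$$\mathbb P\big(S(\tau)<1/5\big)\le\exp\big(-m/(50\ell^2)\big)\le M^{-4}.$$

Take a grid of spacing $1/(10\ell M)$ in $[1/M,1/2]$, starting at $1/M$. It has at most $6\ell M$ points. With probability at least $1-6\ell M^{-3}>1/2$, we have $S\ge1/5$ on the whole grid. Since $S$ is $\ell M$-Lipschitz, this implies $S\ge1/10$ on the whole interval. Both conditions in (3.12) therefore hold with positive probability.

*Step 2. Construction of a screw line.* Put $a_i=\ell/(4m\omega_i)$ for $1\le i\le m$, and $a_0=1-A/4\ge1/2$. Define
$$h(t)=\Big(\sqrt{a_0},\ \big(\sqrt{a_i}\cos\omega_it,\ \sqrt{a_i}\sin\omega_it\big)_{i=1}^m\Big)\in\mathbf R^{2m+1}.$$
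Then $\|h(t)\|=1$ and $\langle h(t),h(s)\rangle=\psi(s-t)$, where
$$\psi(\tau)=a_0+\sum_{i=1}^ma_i\cos(\omega_i\tau)\ge0,\qquad\psi'=-S/4.$$
On $[0,1/M]$, every term of $S$ is nonnegative. Together with (3.12), this shows that $\psi$ is nonincreasing on $[0,1/2]$ and that
$$1-\psi(2/M)\ge\frac1{40M}. \tag{3.13}$$

*Step 3. Construction of the run.* Choose $K$ large enough to ensure $d\ge2(2m+1)$, and put
$$T=\Big\lfloor\frac d{2m+1}\Big\rfloor-1\ge\frac d{3(2m+1)}.$$
Let $\eta$ be the curve (2.8) in $\mathbf R^{T+1}$. The curve
$$\gamma(t)=\eta(4t)\otimes h(t),\qquad0\le t\le T/4,$$
lies on the unit sphere of a space of dimension $(T+1)(2m+1)\le d$. For $t\le s$,
$$\langle\gamma(t),\gamma(s)\rangle=\langle\eta(4t),\eta(4s)\rangle\,\psi(s-t).$$
This vanishes when $s-t\ge1/2$. On the remaining range, both factors are nonnegative and nondecreasing in $t$. Thus $\gamma$ is self-contracted. By (3.13),
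$$\|\gamma(t+2/M)-\gamma(t)\|^2\ge2\big(1-\psi(2/M)\big)\ge\frac1{20M}=4\varepsilon^2.$$
Apply Lemma 3.2 with $\tau_k=2k/M$ and $\delta=\varepsilon/2$. It yields at least $\lfloor TM/8\rfloor\ge TM/16$ jumps of size at least $\varepsilon$. Since $m=O(\log^3(1/\varepsilon))$, the lower bound follows. $\square$

We record three consequences.

**Corollary 3.5.** *Under the hypotheses of Lemma 2.1, every unit vector $w$ satisfies*
$$J_\varepsilon(\{\langle x_n,w\rangle\})\le\frac{8R^2}{(2-\theta)\varepsilon^2}. \tag{3.14}$$
*If $\{e_k\}_{k\ge1}$ is an orthonormal basis of $H$, the same bound holds for jumps of $\{x_n\}$ in the norm $(\sum_k2^{-k}\langle x,e_k\rangle^2)^{1/2}$, which induces the weak topology on bounded sets.*

*Conversely, let $C$ be the unit ball of an infinite-dimensional Hilbert space, assume (1.6), and let $0<\varepsilon\le1/2$. For some convex $1$-smooth $f$, some $x_0\in C$ and some unit vector $w$, the left side of (3.14) is at least $\lfloor\varepsilon^{-2}\rfloor-1$.*

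*Proof.* The upper bounds are instances of (3.2) with $\|B\|_{HS}\le1$. For the converse, put $k=\lfloor\varepsilon^{-2}\rfloor$, take orthonormal vectors $e_0,\dots,e_{k-1}$, and let $w=k^{-1/2}\sum_j(-1)^je_j$. Consecutive values $\langle\eta(j),w\rangle$ differ by at least $2\varepsilon$. Apply Lemma 3.2 with $\delta=\varepsilon/2$. $\square$

**Corollary 3.6.** *Assume (1.6). Let $V_p(d)$ be the supremum of $\sum_i\|s_i\|^p$ over all families of increments of all runs of (1.3) on $\mathbb B^d$ with convex $1$-smooth objectives. If $p>2$, then $V_p(d)=O(d^{p/2})$, with a constant depending only on $p$ and $\theta$. If $1\le p<2$, then $V_p(d)\ge\exp(c_pd^{1/3})$ for some $c_p>0$ and all sufficiently large $d$.*

*Proof.* By (3.6), applied to the $k$ largest increments, the $k$th largest has norm at most $\sqrt{\Lambda d/k}$. Summation proves the first assertion. For the second, use Theorem 3.4 with $\varepsilon=\exp(-(d/K)^{1/3})$ and the inequality $V_p(d)\ge\vareps^p\mathcal J(\mathbb B^d,\varepsilon)$. $\square$

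We make no claim of novelty for the case $p=1$, which concerns length.

**Corollary 3.7.** *Assume (1.6), and let $d$ be a power of two. Let $C_d\subset L^2(0,1)$ consist of the functions with $|u|\le1$ that are constant on each of $d$ equal cells. For $0<\varepsilon\le2/3$,*
$$d-1\le\mathcal J(C_d,\varepsilon)\le\frac{32\,d}{(2-\theta)\varepsilon^2}.$$

*Proof.* The Walsh functions give $\nu(C_d,2)=d$, so (3.10) gives the lower bound. The upper bound is (3.2), with $B$ the orthogonal projection onto the span of $C_d$. $\square$

Thus, at fixed accuracy, the worst-case number of oscillations under a discretized box constraint grows linearly with the number of cells.

## 4. Strong Convergence Theorem

The first question of the introduction can now be answered without assuming boundedness or symmetry.

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of $H$, and fix step sizes satisfying (1.6). The following statements are equivalent.*

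*(i) $C$ is locally compact.*

*(ii) For every convex $1$-smooth $f$ with $\Omega\ne\emptyset$ and every $x_0\in C$, the sequence (1.3) converges strongly to a point of $\Omega$.*

*(iii) There are no $\bar x\in C$, $r>0$ and infinite orthonormal sequence $\{e_j\}$ such that $\bar x+re_j\in C$ for all $j$.*

*If these conditions fail, a single objective with $\Omega\ne\emptyset$ and a single starting point violate (ii) for all step sizes satisfying (1.6).*

*Proof.* Assume (i). By Lemma 2.1(ii), the iterates are bounded, so they have a strong cluster point $p\in C$. By Lemma 2.1(iii), $p\in\Omega$. Since $\|x_n-p\|$ is nonincreasing, $x_n\to p$. This proves (ii).

Suppose that (iii) fails. By Lemma 2.3, $\gamma=\bar x+(r/\sqrt2)\eta$ is a bounded self-contracted curve in $C$, defined on $[0,\infty)$. It satisfies $\|\gamma(j)-\gamma(k)\|=r$ for distinct integers $j,k\ge0$. Apply Lemma 3.2 with $\tau_k=k$ and $\delta=r/4$. For every choice of step sizes satisfying (1.6), the resulting run has an infinite subsequence whose terms are at mutual distance at least $r/2$. Thus (ii) fails, and the last assertion of the theorem follows as well.

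Finally, (iii) implies (i) by Lemma 2.4. $\square$

**Corollary 4.2.** *Let $C$ be bounded, and assume (1.6). The GPA converges strongly for every convex $1$-smooth objective and every starting point in $C$ if and only if $\mathcal J(C,\varepsilon)<\infty$ for all $\varepsilon>0$. Both conditions are equivalent to compactness of $C$.*

*Proof.* If $C$ is compact, so is $C-C$. Then $\nu(C,r)$ is finite for every $r>0$, and (3.9) bounds the jump counts. If $C$ is not compact, the proof of Theorem 4.1 gives a run with infinitely many jumps of a fixed size. $\square$

**Remark 4.3.** These results identify what an anchor accomplishes. Let $\Omega\neq\emptyset$, $u\in C$ and $T=P_C(I-\lambda\nabla f)$ with $0<\lambda<2/L$. Consider the implicit hybrid path $z_t=(u+tTz_t)/(1+t)$, $t>0$. Halpern's classical argument [20] gives
$$\|z_t-z_s\|^2\le\|z_t-u\|^2-\|z_s-u\|^2\quad(s<t),\qquad\|z_t-u\|\le\operatorname{dist}(u,\Omega).$$
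This path therefore makes at most $\operatorname{dist}(u,\Omega)^2/\varepsilon^2$ jumps in norm on every constraint set. The unmodified GPA satisfies a bound of the same order for each linear functional of norm one, by (3.14). In norm, however, it cannot avoid the dependence on $\nu$ on symmetric sets, by (3.10).

**Remark 4.4.** Theorem 3.1 does not extend to the equilibrium step of [7]. Identify $\mathbf R^2$ with the complex plane, let $C$ be the unit disc, and put $Fz=(a+i)z$ with $0<a<1$. This map is $\alpha$-inverse strongly monotone for $\alpha=a/(1+a^2)$. The iteration $z_{n+1}=P_C(z_n-\alpha Fz_n)$, starting at $z_0=1$, gives $z_n=(1+ia)^{-n}$. During the first $\lfloor a^{-2}\rfloor$ steps, the modulus stays above $1/2$ while the argument changes by an amount of order $1/a$. The number of jumps of size $1/2$ is therefore unbounded as $a\to0$, already in the plane.
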